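\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\softplus}{\operatorname{softplus}}
\newcommand{\lmax}{|\lambda_{max}|}
\newtheorem{theorem}{Theorem}
\newtheorem*{restateone}{Theorem 1}
\newtheorem*{restatetwo}{Theorem 2}

\title{The curvature of softplus networks is easy to bound\\ and averaging is the reason}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient explanations of a neural network can change while its output stays fixed. Dombrowski et al.\ bounded this change by the principal curvatures of the level set, and bounded these curvatures by a multiple of the softplus parameter $\beta$. We give a short, elementary proof of their theorem. Combine the first and the suitably rescaled second derivative of a neuron along a line into a vector in the plane. A softplus unit replaces this vector by a weighted average of itself and a vector that is no longer. Hence only the weight matrices can lengthen it, and the theorem follows by multiplying their norms. The argument also improves the constant: the original sum over layers is replaced by its largest term.
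\end{abstract}

\section{Introduction}
The gradient of a neural network is widely used to explain its predictions. Dombrowski, Alber, Anders, Ackermann, M\"uller and Kessel \cite{blame} showed that an attacker can steer this explanation without noticeably changing the input or the output. Their main theorem (Theorem~1 of \cite{blame}) limits such attacks for networks with $\softplus_\beta$ non-linearities: along a level set, the normalized gradient turns at a rate of at most $\beta C$.

The substance of the theorem is an estimate for the second derivatives of a deep network. The proofs known to us first control the first derivatives of all partial networks. They then use these to estimate the curvature created in each layer, and add up the contributions. In this work, we show that none of this bookkeeping is needed. A single quantity controls both derivatives, and softplus cannot increase it.

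Our contributions are the following:
\begin{itemize}
\item We prove the full theorem from one identity in one variable and the inequality $\|WA\|_F\le\|W\|\,\|A\|_F$. No formula for the Hessian and no sum over layers appears.
\item We obtain a constant that is never larger than the original one. For weight matrices of spectral norm at most one, all second directional derivatives are bounded by $\beta$, whatever the depth and width.
\item As a separate addition, we show that the bound survives if the geodesic distance is measured along curves that may leave the neighbourhood in which the assumptions are made.
\end{itemize}

\subsection{Related work}
In \cite{blame}, the Hessian of the network is expanded in indices and estimated term by term. The estimate is then transferred to the second fundamental form and integrated in a moving eigenbasis. In \cite{towards}, the Hessian estimate is extended to other activations. Singla and Feizi \cite{singla} start from a matrix formula for the Hessian with one summand per layer.

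Another approach \cite{roulet,srinivas,entesari} uses a rule for the smoothness of a composition, and this is the shortest earlier route we know. In the form given by Entesari, Sharifi and Fazlyab \cite{entesari}, one proves the composition rule, finds Lipschitz constants $\ell_l$ and $\kappa_l$ for each layer and for its Jacobian, and runs the coupled recursions
\begin{align}
A_l=\ell_l A_{l-1}\,, && B_l=\ell_l B_{l-1}+\kappa_l A_{l-1}^2 \label{eq:old}
\end{align}
(or refinements of them) for the partial networks and their Jacobians. Our proof needs only a recursion of the first kind. It is the product-of-norms argument of Szegedy et al.\ \cite{szegedy}, applied to a different quantity. In exchange, it is specific to softplus, whereas \eqref{eq:old} applies to general smooth activations.

Propagating derivatives along a line is standard in automatic differentiation \cite{griewank}. The relation $\phi''/\phi'=\beta(1-\phi')$ for $\phi=\softplus_\beta$ is also familiar. It appears in \cite{srinivas}, where it is used to bound this ratio by $\beta$. Closest in spirit is the work of V\'azquez, Lu and Nowicki \cite{vazquez} on convex equilibrium potentials, in which the small curvature of softplus units with slope near one offsets a large resolvent. We have not seen the averaging argument, or the resulting depth-independent estimate, in earlier work. The geometric step of our proof is textbook material and condenses the corresponding steps of \cite{blame}; we claim no novelty for it.

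\section{Theoretical considerations}
We consider a network $g:\R^d\to\R$, $d\ge2$, given by
\begin{align}
a^{(0)}=x\,, && z^{(l)}=W^{(l)}a^{(l-1)}+b^{(l)}\,, && a^{(l)}_i=\softplus_\beta(z^{(l)}_i)\,, && g=a^{(L)}\,, \label{eq:net}
\end{align}
where $\softplus_\beta(y)=\frac1\beta\log(1+e^{\beta y})$ and $\beta>0$. Any unit, for instance the output unit, may instead be linear, $a^{(l)}_i=z^{(l)}_i$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and set
\begin{align}
P_0=1\,, && P_l=\|W^{(l)}\|\cdots\|W^{(1)}\|\,, && K=\max_{1\le l\le L}P_l\,.
\end{align}

Fix an input $p$. Let $S=\{x: g(x)=g(p)\}$ be its level set, and let $M$ be the part of $S$ in the open ball $\mathcal U_\epsilon(p)$ of radius $\epsilon$ around $p$. If $\nabla g$ does not vanish on $M$, then $M$ is a smooth hypersurface whose unit normal is the explanation
\begin{align}
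h=\frac{\nabla g}{\|\nabla g\|}\,.
\end{align}
We recall the standard definitions \cite{tu}. At $q\in M$, the \emph{Weingarten map} $u\mapsto -D_uh(q)$ is a symmetric linear map of the tangent space $h(q)^\perp$ to itself. Its eigenvalues are the \emph{principal curvatures}, and $\lmax$ denotes the supremum of their absolute values over $M$. As in the proof in \cite{blame}, the \emph{geodesic distance} $d_g(p,p_0)$ is the infimum of the lengths of piecewise smooth curves in $M$ from $p$ to $p_0$.

The theorem of \cite{blame}, with our constant, reads as follows. Its complete proof is in Supplement~\ref{app:one}.

\begin{theorem}\label{thm:one}
Suppose that $M$ is connected and that the network \eqref{eq:net} satisfies $\|\nabla g\|\ge c>0$ on $M$. Then every $p_0\in M$ obeys
\begin{align}
\|h(p)-h(p_0)\|\le\lmax\,d_g(p,p_0)\le\beta\,C\,d_g(p,p_0)\,, && C=\frac{KP_L}{c}\,. \label{eq:main}
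\end{align}
\end{theorem}

The idea is the following. A softplus unit with slope $s\in(0,1)$ passes on only the fraction $s$ of the derivatives it receives, and the second derivative it creates is proportional to $1-s$. It can therefore add curvature only to the extent that it damps what was already there. If second derivatives are measured in units of $\beta K$, the gain never exceeds the loss.

The main text of \cite{blame} defines the geodesic distance by curves in all of $S$, which may give a smaller value. The proof given there treats only curves in $M$, so Theorem~\ref{thm:one} contains all of the theorem that is proved in \cite{blame}. For completeness, Supplement~\ref{app:two} shows that the stronger reading is true as well:

\begin{theorem}\label{thm:two}
Under the assumptions of Theorem~\ref{thm:one}, the inequalities \eqref{eq:main} also hold if $d_g$ is defined by curves in $S$.
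\end{theorem}

\section{Robust explanations}
We now compare the guarantee \eqref{eq:main} with earlier ones.

\textbf{Size of the constant:} The proof in \cite{blame} yields the constant $\tilde C/c$, where
\begin{align*}
\tilde C=\sum_{m=1}^L\ \prod_{l\le m}\|W^{(l)}\|_F^2\prod_{l>m}\|W^{(l)}\|_F\ \ge\ \sum_{m=1}^L P_mP_L\ \ge\ KP_L\,.
\end{align*}
The simpler proof thus loses nothing. Later bounds \cite{towards,singla,entesari} exploit $\softplus_\beta''\le\beta/4$, and some use finer matrix norms, so they can be smaller than ours, in particular for shallow networks.

\textbf{Dependence on depth:} If $\|W^{(l)}\|\le1$ for all $l$, we obtain $\lmax\le\beta/c$ at every depth. By comparison, \eqref{eq:old} adds $\beta/4$ for each softplus layer with orthogonal weights. Note that the best admissible $c$ can itself change with the depth and with $\beta$.

\textbf{Dependence on the gradient:} The factor $1/c$, which is present in both constants, cannot be removed. Consider
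\begin{align*}
g(x)=\tfrac12\sum_{i=1}^2\big(\softplus_\beta(x_i)+\softplus_\beta(-x_i)\big)\,,
\end{align*}
for which $KP_L=2$. At $p=(r,0)$ with $r>0$, we have $\nabla g=(\frac12\tanh\frac{\beta r}{2},0)$ and $\partial_2^2g=\beta/4$. By \eqref{eq:curv} below, the curvature at $p$ has absolute value $\beta/(4\|\nabla g(p)\|)$, which diverges as $r\to0$. Letting $\epsilon\to0$ at fixed $r$ also shows that no universal factor below $1/8$ can be placed in front of $C$.

\section{Conclusion}
The curvature bound of \cite{blame} can be proved in the same way as the usual Lipschitz bound for a network: the non-linearities do not expand, and the weights contribute their norms. One only has to apply this reasoning to the first and second derivative together. It would be interesting to find a similar quantity for propagation-based explanations.

\appendix
\section{Proofs}
\subsection{Theorem 1}\label{app:one}
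\begin{restateone}
Suppose that $M$ is connected and that the network \eqref{eq:net} satisfies $\|\nabla g\|\ge c>0$ on $M$. Then every $p_0\in M$ obeys
\begin{align*}
\|h(p)-h(p_0)\|\le\lmax\,d_g(p,p_0)\le\beta\,C\,d_g(p,p_0)\,, && C=\frac{KP_L}{c}\,.
\end{align*}
\end{restateone}

\noindent\textbf{Proof:} We treat one unit, then the network, then the level set. Since $g$ is not constant, no weight matrix is zero, so $K>0$ and $C>0$. For a smooth function $f$ of a real variable, put
\begin{align*}
Jf=\Big(f',\ \frac{f''}{\beta K}\Big)\,.
\end{align*}

\textbf{Step 1:} The derivative of $\softplus_\beta(y)$ is $s=1/(1+e^{-\beta y})\in(0,1)$, and its second derivative is $\beta s(1-s)$. With $s$ evaluated at $y=f$, the chain rule gives
\begin{align}
J\softplus_\beta(f)=s\,Jf+(1-s)\Big(0,\ \frac{s\,(f')^2}{K}\Big)\,. \label{eq:avg}
\end{align}
This is a convex combination of $Jf$ and a vector of length at most $\|Jf\|^2/K$. Hence
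\begin{align}
\|Jf\|\le K\quad\Longrightarrow\quad\|J\softplus_\beta(f)\|\le\|Jf\|\,. \label{eq:unit}
\end{align}

\textbf{Step 2:} Feed a line $x=q+tu$ with $\|u\|=1$ into the network. Applying $J$ to every unit of a layer gives a matrix with two columns, and $\|Ja^{(0)}\|_F=\|(u,0)\|_F=P_0$. If $\|Ja^{(l-1)}\|_F\le P_{l-1}$, then
\begin{align*}
\|Jz^{(l)}\|_F=\|W^{(l)}Ja^{(l-1)}\|_F\le P_l\le K\,,
\end{align*}
so \eqref{eq:unit}, applied to the row of each softplus unit, gives $\|Ja^{(l)}\|_F\le P_l$. By induction, $\|Jg\|\le P_L$. The second entry of $Jg$ at $t=0$ yields
\begin{align}
|\langle u,\nabla^2g(q)\,u\rangle|\le\beta KP_L\,. \label{eq:second}
\end{align}

\textbf{Step 3:} Let $\lambda$ be a principal curvature at $q\in M$ with unit eigenvector $u$, so that $D_uh=-\lambda u$ and $u\perp h$. Differentiating $\nabla g=\|\nabla g\|\,h$ in the direction $u$ and taking the inner product with $u$ gives
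\begin{align}
\langle u,\nabla^2g(q)\,u\rangle=-\lambda\,\|\nabla g(q)\|\,. \label{eq:curv}
\end{align}
With \eqref{eq:second}, this shows $\lmax\le\beta C$, which is the second inequality. The norm of a symmetric map is its largest absolute eigenvalue, so every curve $\gamma$ in $M$ from $p$ to $p_0$ satisfies
\begin{align*}
\|h(p)-h(p_0)\|\le\int\|D_{\dot\gamma}h\|\,dt\le\lmax\int\|\dot\gamma\|\,dt\,.
\end{align*}
Such curves exist because $M$ is connected, and the infimum over them gives the first inequality. \qed

\subsection{Theorem 2}\label{app:two}
This addition is not used in the proof above. Its estimates parallel known ones for sets of positive reach \cite{federer,reach}; here they are derived from the curvature bound on $M$.

\begin{restatetwo}
Under the assumptions of Theorem~\ref{thm:one}, the inequalities \eqref{eq:main} also hold if $d_g$ is defined by curves in $S$.
\end{restatetwo}

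\noindent\textbf{Proof:} Write $\Lambda=\lmax$. We already know that $\Lambda\le\beta C$, and curves inside $M$ have been dealt with. A curve from $p$ that leaves $\mathcal U_\epsilon(p)$ has length at least $\epsilon$, so it suffices to show
\begin{align*}
\|h(p)-h(p_0)\|\le\Lambda\epsilon\,.
\end{align*}
This follows from Theorem~\ref{thm:one} if $\Lambda=0$, and from $\|h\|=1$ if $\Lambda\epsilon\ge2$. We therefore assume $0<\Lambda\epsilon<2$ and move the origin to $p$.

\textbf{Step 1:} For $q\in M$, put $r=\|q\|$ and $w=\langle q,h(q)\rangle$. Consider the flow $\dot q=-q+w\,h(q)$, which is tangent to $M$. Both $\dot q$ and $D_{\dot q}h$ are orthogonal to $h$, so
\begin{align}
-\frac{d}{dt}\frac{r^2}{2}=\|\dot q\|^2=r^2-w^2\,, && |\dot w|=|\langle\dot q,D_{\dot q}h\rangle|\le\Lambda\|\dot q\|^2\,. \label{eq:flow}
\end{align}
A trajectory stays in the compact set $S\cap\{\|x\|\le r(0)\}\subset M$ and hence exists for all $t\ge0$. Let $E\subset M$ be the set of starting points whose trajectory tends to $0$. Along such a trajectory, integrating \eqref{eq:flow} from $t$ to $\infty$ gives $|w|\le\Lambda r^2/2$, and thus
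\begin{align}
\|\dot q\|^2\ge r^2\big(1-\Lambda^2r^2/4\big)\ge\delta r^2\,, && \delta=1-\Lambda^2\epsilon^2/4>0\,. \label{eq:speed}
\end{align}

\textbf{Step 2:} By \eqref{eq:flow} and \eqref{eq:speed}, a starting point lies in $E$ exactly if $r(t)\le\epsilon e^{-\delta t}$ for all $t\ge0$. By continuous dependence on the starting point, $E$ is closed in $M$. Taylor expansion of $g(0)=g(q)$ around $q$ shows $w=O(r^2)$. Hence $|w|\le r/2$ near $0$, and by \eqref{eq:flow}, $E$ contains an open neighbourhood of $0$ in $M$. Since $E$ consists of the points whose trajectory enters this neighbourhood, $E$ is also open. As $M$ is connected, $E=M$.

\textbf{Step 3:} Along the trajectory from $p_0\ne0$, \eqref{eq:flow} and \eqref{eq:speed} give
\begin{align*}
\|\dot q\|=\frac{-r\dot r}{\|\dot q\|}\le\frac{-\dot r}{\sqrt{1-\Lambda^2r^2/4}}\,.
\end{align*}
The angle $\theta$ between $h(p_0)$ and $h(p)$ is at most the length of the curve $h(q(t))$ on the unit sphere. Therefore
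\begin{align*}
\theta\le\Lambda\int_0^\infty\|\dot q\|\,dt\le\int_0^\epsilon\frac{\Lambda\,dr}{\sqrt{1-\Lambda^2r^2/4}}=2\arcsin\frac{\Lambda\epsilon}{2}\,,
\end{align*}
and $\|h(p)-h(p_0)\|=2\sin(\theta/2)\le\Lambda\epsilon$. \qed

\end{document}
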